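# Adapting with a Sliding Window: The Price of Forgetting Gradients in Universal Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal algorithms such as UFO are nearly optimal for convex and strongly convex losses at once. They do this by maintaining auxiliary iterates that accumulate old gradients. We study how much of this guarantee survives when each action must lie in the span of the previous action and the last $k$ gradients, with coefficients that may depend on the whole history. We consider deterministic methods on the unit ball, with bounded gradients and a fixed, known modulus of strong convexity. In dimension at least $k+4$, we prove that regret $K\sqrt T$ for convex losses, where $K\ge1$, forces regret $e^{-O(K^2)}\sqrt{T/k}$ for strongly convex losses. This holds even for smooth and nonnegative losses. We also construct a method that matches the bound up to polylogarithmic terms and the constant in the exponent. Hence, under $O(\sqrt T)$ convex regret, the best strongly convex regret is $\widetilde\Theta(\sqrt{T/k})$, and the small-loss bounds of UFO require a nearly linear window.

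## Introduction

In Online Convex Optimization (OCO), a learner plays $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ in rounds $t=1,\dots,T$ and pays $f_t(x_t)$ for a convex loss chosen by an adversary. Its regret is

$$R(T)=\sum_{t=1}^Tf_t(x_t)-L_*,\qquad L_*=\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

For smooth and nonnegative losses, gradient descent is enough if the learner knows whether they are strongly convex. SOGD (Zhang et al., 2019) attains $O(\sqrt{L_*})$ regret for convex losses, and S²OGD (Wang et al., 2020) attains $O(\log L_*)$ for strongly convex ones. The two differ only in their step sizes. The UFO algorithm of Wang et al. (2020) obtains both bounds at once, up to $\log\log T$ terms, together with $O(d\log L_*)$ for exp-concave losses.

UFO has a freedom that SOGD and S²OGD lack. By reweighting its experts, it can move along gradients received arbitrarily long ago. We ask how far this dependence on the past can be reduced. A *$k$-window method* may rescale its current action and move along any combination of the last $k$ gradients. Analyzing these methods raises two difficulties:

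- A window method sees the same information as UFO, so a lower bound must come from the geometry of its moves.
- A matching algorithm must turn recent gradients into a large correction, and must withdraw that correction before those gradients leave the window.

For the lower bound, we confine the learner to a hyperplane and rotate it slowly while adjusting the comparator. For the upper bound, we add a temporary correction to a slowly moving iterate and let strong convexity pay for it.

To state the outcome, consider deterministic methods on the unit ball with $d\ge k+4$ and a fixed, known modulus. For $K$ above an absolute constant, the best strongly convex regret compatible with convex regret $K\sqrt T$ is

$$\widetilde\Theta\Big(1+e^{-\Theta(K^2)}\sqrt{T/k}\Big).$$

Keeping $O(\sqrt T)$ and $O(\log T)$ therefore requires $k=\Omega(T/\log^2T)$. Even a window of $T^{0.99}$ gradients must pay $\Omega(\sqrt{T\log T})$ on convex losses to obtain polylogarithmic regret on strongly convex ones.

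**Notation.** Norms are Euclidean, $g_t=\nabla f_t(x_t)$, and $\Pi_S$ is the projection onto $S$. The linearized regret is $\mathcal L_t(u)=\sum_{i\le t}\langle g_i,x_i-u\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log T$.

## Related Work

Adaptive online gradient descent (Bartlett et al., 2007) adjusts to strong convexity, but observes the curvature of each loss. MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) need only gradients. Maler attains $O(\sqrt T)$, $O(d\log T)$ and $O(\log T)$ for the three loss types, and UFO adds small-loss bounds.

Other work seeks simpler universal algorithms. Cutkosky and Orabona (2018) recenter one parameter-free learner, at the cost of logarithmic factors. Asgari (2026) uses $O(d)$ state and keeps $O(\sqrt T)$ convex regret. Yang et al. (2026) attain all three optimal rates with a single learner on a lifted domain. These algorithms all move along aggregates of the whole history. Our lower bound shows that such long-lived directions are necessary.

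Span restrictions go back to Nemirovski and Yudin (1983). Streeter and McMahan (2010) and Levy and Duchi (2019) show that restricted gradient methods can fail to exploit the geometry of a problem. Kuruzov et al. (2026) study which stored directions let offline methods accelerate without knowing the modulus of strong convexity. None of these works treats the trade-off considered here.

Our proofs borrow several ideas. Orthogonal adversarial gradients appear in Abernethy et al. (2008). Trade-offs of the form $e^{-K^2}$ are familiar from parameter-free learning (Streeter and McMahan, 2012; McMahan and Orabona, 2014). Step sizes proportional to a distance are used by Ivgi et al. (2023). The distance penalty, the recentering, and the separation of direction from magnitude follow Cutkosky and Orabona (2018).

## Main Results

We define the model, state the lower bound, and then construct a method that nearly attains it.

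### Preliminary

**Assumption 1.** The domain $\mathcal X$ is the unit ball of $\mathbb R^d$.

**Assumption 2.** Each loss is convex and differentiable, with $\|\nabla f_t\|\le2$ on $\mathcal X$.

**Definition 1.** Let $1\le k\le T$. A *$k$-window method* is a deterministic learner that observes $f_t(x_t)$ and $g_t$ in each round, and satisfies

$$x_{t+1}\in\mathcal X\cap\operatorname{span}\{x_t,g_t,g_{t-1},\dots,g_{t-k+1}\},$$

where $g_i=0$ for $i\le0$. The coefficients may have either sign. They may depend on the whole history and on all problem parameters.

Projection onto $\mathcal X$ is a rescaling. Thus $k=1$ includes projected gradient descent with arbitrary step sizes and weight decay. Larger windows include the optimistic update $\Pi_{\mathcal X}[x_t-2\eta g_t+\eta g_{t-1}]$ and truncated momentum.

**Definition 2.** Let $\mathcal F$ consist of the losses satisfying Assumption 2 that are convex, nonnegative and $1$-smooth on $\mathbb R^d$, and at most $12$ on $\mathcal X$. For a given method, $R_{\rm c}$ is its worst-case regret over $\mathcal F$. Likewise, $R_{\rm s}$ is its worst-case regret over the $\frac18$-strongly convex members of $\mathcal F$.

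### A Lower Bound for Window Methods

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $d\ge k+4$ and $K\ge1$. Every $k$-window method with $R_{\rm c}\le K\sqrt T$ satisfies*

$$R_{\rm s}\ge e^{-CK^2}\sqrt{T/k}.$$

**Remark 1.** On $\mathcal F$ we have $L_*\le12T$. So, for $d\ge k+4$, the bounds $O(1+\sqrt{L_*})$ and $O(\log(2+L_*))$ together require $k=\Omega(T/\log^2T)$. If we allow the extra $\sqrt{\log\log T}$ factor in the convex bound of UFO, they still require $k\ge T/\operatorname{polylog}T$.

**Remark 2.** The obstruction is the age of the available directions. With a known modulus, Maler needs only one convex and one strongly convex expert. Its next action then lies in the span of $x_t$, $g_t$ and the convex expert's iterate. Thus one persistent extra vector achieves what $T^{0.99}$ recent gradients cannot. In particular, Theorem 1 does not cover momentum with unbounded memory.

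### A Nearly Optimal Window Method

We first describe an unconstrained routine. Its parameters are a horizon $H$, a window $k\le H$, a number $K\ge1$ and a number $0<\mu\le1/12$. It receives vectors $\tilde g_t$ with $\|\tilde g_t\|\le1$. Define

$$\theta_t=-\sum_{i\le t}\tilde g_i,\qquad\Theta=11K\sqrt H,\qquad\sigma=\min\Big\{1,\frac1\mu\sqrt{\frac{\ln(ek)}k}\Big\},\qquad\eta_0=\frac\sigma\Theta.$$

The routine outputs $w_t=z_t+m_t$. It *exits* after the first round with $\|\theta_t\|>6\Theta$.

**The slow iterate.** The first component is a gradient descent iterate that follows $\eta_0\theta_t$ but has small regret against the origin.

**Lemma 1.** *There are step sizes $\eta_t\in[0,\eta_0]$, determined by $\tilde g_1,\dots,\tilde g_t$, such that $z_1=0$ and $z_{t+1}=z_t-\eta_t\tilde g_t$ satisfy, for all $t\le H$,*

$$\|\theta_t-z_{t+1}/\eta_0\|\le\Theta,\tag{1}$$

$$\sum_{i\le t}\langle\tilde g_i,z_i\rangle+\frac{\|z_{t+1}\|^2}{2\eta_0}\le\sigma\sqrt He^{-K^2}+\frac K{2\sqrt H}\sum_{i\le t}\|z_i\|.\tag{2}$$

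**The temporary correction.** If $\sigma=1$, set $m_t=0$ and regard each round as its own block.

Otherwise, call round $t$ *active* if $\|\theta_{t-1}\|>2\Theta$. Start a new block at every inactive round, and also whenever the previous block has reached $k$ rounds. Let $E_t$ be the span of the vectors received earlier in the current block, and let $j_t$ be $k$ minus their number. Let $\zeta_t$ be the point of $\{\zeta\in E_t:\|\zeta\|^2\le j_t\}$ nearest to $\theta_{t-1}$. Set

$$D_t=\|\theta_{t-1}-\zeta_t\|,\qquad r_t=D_t-3\Theta-\frac{3t}\Theta,\qquad m_t=\Psi'(r_t)\,\frac{\Pi_{E_t}[\theta_{t-1}-\zeta_t]}{D_t},$$

with $m_t=0$ if $D_t=0$. Here $\Psi(r)=0$ for $r\le0$, and

$$\Psi'(r)=\frac1{\max\{1/\sigma-\mu r,\ 1/(1+\sigma)\}}-\sigma\qquad(r\ge0).$$

**Lemma 2.** *Let $W=\sigma\sqrt He^{-K^2}+K^2/\mu$. For every $t\le H$ up to and including the exit round, $\|w_t\|\le8$, and for all $u\in\mathbb R^d$,*

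$$\sum_{i\le t}\langle\tilde g_i,w_i-u\rangle\le CW+C\mu\sum_{i\le t}\|w_i\|^2+7\Theta\|u\|-\Theta\cdot\mathbf 1\{\text{exit at }t\}.$$

Algorithm 1 runs the routine around a sequence of anchors.

---

**Algorithm 1** Windowed correction

**Input:** $T,k,K,\lambda$. Set $\ell=4\ln(9T)$, $\mu=c\lambda/\ell$ for a small constant $c$, and $a=0$.

For epochs $n=0,1,\dots$, until $T$ rounds have been played:

1. Restart the routine with $H=2^{n+1}$ and window $\min\{k,H\}$.
2. Play $x_t=\Pi_{\mathcal X}[a+w_t]$ and send the routine $\tilde g_t=(g_t+4\nu_t)/6$. Here $\nu_t=x_t$ if $a+w_t\notin\mathcal X$, and $\nu_t=0$ otherwise.
3. Abandon the routine if $W>\sqrt H$, if it exits, or if $\mu\sum_i\|x_i-a\|^2>\sqrt H$. For the rest of the epoch, run projected gradient descent with step size $1/\sqrt H$ from the current point.
4. Let $\bar x$ be the mean of the epoch's first $2^n$ actions. Before each later round $t$, test whether the prepared action satisfies
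$$2^n\|x_t-\bar x\|^2\le\ell\Big(1+\sum_i\|x_i-\bar x\|^2\Big).$$
If so, start the next epoch at round $t$ with $a=x_t$.

Sums run over the completed rounds of the current epoch.

---

In one degenerate case, the action is perturbed by $O(1/T)$ to satisfy Definition 1. The proof specifies how.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $K\ge1$ and $0<\lambda\le1$. In every dimension, Algorithm 1 with this perturbation is a $k$-window method with $R(T)\le CK\sqrt T$. If all losses are $\lambda$-strongly convex, it also satisfies*

$$R(T)\le\frac C\lambda\Big(e^{-K^2}\sqrt{T/k}+K^2\Big)\ln^3(eT).$$

Combining Theorem 1 with Theorem 2, applied with parameter $\min\{K/C,\sqrt{\ln(eT)}\}$, gives the trade-off.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $d\ge k+4$, and $K$ exceeds a sufficiently large constant. Over $k$-window methods with $R_{\rm c}\le K\sqrt T$,*

$$e^{-CK^2}\sqrt{T/k}\ \le\ \inf R_{\rm s}\ \le\ C\Big(1+e^{-cK^2}\sqrt{T/k}\Big)\ln^4(eT).$$

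**Remark 3.** For constant $K$, the optimum is $\widetilde\Theta(\sqrt{T/k})$. At the other end, let $T$ be large and $k\le T/\ln^9T$. Then the least convex regret compatible with $R_{\rm s}\le C\ln^4T$, for a large constant $C$, is $\Theta(\sqrt{T\ln(T/k)})$.

For exp-concave losses, a simpler argument rules out logarithmic regret even when the loss type is known.

**Theorem 3.** *Suppose Assumption 1 holds and $d\ge k+4$. Every $k$-window method has $R(T)\ge\sqrt T/8$ on some sequence of $\frac29$-exp-concave squared losses in $\mathcal F$.*

## Conclusion and Future Work

For deterministic window methods on a ball of dimension at least $k+4$, we determined how window length, convex regret and strongly convex regret trade off. The bounds agree up to polylogarithmic terms and the constant in the exponent. Algorithm 1 uses a known modulus, computes its coefficients from long-run statistics, and is not designed for speed. Randomized methods, dimensions below $k+4$, and adaptation to all moduli at once remain open.

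## Proof of Main Theorems

### Proof of Theorem 1

**Two loss sequences with the same feedback.** The adversary will choose gradients with $\|g_t\|\le\sqrt2$. Let $Q(r)=r$ for $r\ge1$ and $Q(r)=(r+1)^2/4$ otherwise. The functions

$$Q\big(8+\langle g_t,x-x_t\rangle\big)\qquad\text{and}\qquad8+\langle g_t,x-x_t\rangle+\tfrac1{16}\|x-x_t\|^2$$

belong to $\mathcal F$ and have the same value and gradient at $x_t$. The first is affine on $\mathcal X$, and the second is $\frac18$-strongly convex.

Any prefix can be completed with zero losses in the first case, and with $\frac1{16}\|x-u\|^2$ in the second. Hence, for every such gradient sequence, every $t\le T$ and every $u\in\mathcal X$,

$$\mathcal L_t(u)\le K\sqrt T,\qquad\mathcal L_t(u)-\tfrac1{16}\sum_{i\le t}\|x_i-u\|^2\le R_{\rm s}.\tag{3}$$

Taking a unit vector $g_1\perp x_1$ and $u=-g_1$ gives $R_{\rm s}\ge7/8$. We may therefore assume $\sqrt{T/k}\ge e^{C'K^2}$ for any fixed constant $C'$.

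**The adversary's state.** Fix $a$ with $\|a\|=1/2$ and $x_1\in\operatorname{span}\{a\}$. The adversary maintains a comparator $a+y$ with $y\perp a$. It also maintains a unit vector $N$ such that, before round $t$,

$$x_t,\ g_{t-1},\dots,g_{t-k+1}\ \perp\ N.\tag{4}$$

If also $g_t\perp N$, Definition 1 gives (4) for the next round. Define

$$\rho=\|y\|,\qquad h=\langle N,a+y\rangle,\qquad P=a+y-hN,\qquad s=1-\frac h\rho,\qquad v=1-\frac{\langle N,y\rangle}\rho.$$

Thus $P$ is the point of $N^\perp$ nearest to the comparator. The number $s$ measures how far the hyperplane has advanced toward the comparator, and $v$ measures its tilt. Direct calculation gives

$$\|P-a\|^2=\rho^2\big(s^2+2(1-s)v\big),\qquad\langle N,a\rangle=\rho(v-s).\tag{5}$$

Put $s_*=10^{-3}$ and $I_t=\frac1{16}\sum_{i\le t}\|x_i-a\|^2$. Whenever $0<s\le\min\{3s_*,20v\}$, (5) implies

$$\|P-a\|^2\le3\rho^2v,\qquad I_t-I_{t-1}\le\tfrac18\|x_t-P\|^2+\tfrac38\rho^2v.\tag{6}$$

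**Parameters and potential.** We choose a small constant $\kappa\le1$, then $\Lambda=CK^2\ge100$ with $C$ large, and then $\varepsilon$ such that $\varepsilon\Lambda\le10^{-4}$ is a small constant. Set

$$\delta=\frac{12K}{\sqrt T},\qquad J=\frac{25K^2}\kappa,\qquad\rho_0=\frac{\varepsilon^2e^{-J}}{\sqrt k}.$$

The adversary stops when $T$ rounds are complete or $\rho$ leaves $[\rho_0e^{-J},\rho_0e^J]$. Until then, our assumption on $T/k$ ensures

$$10\delta/s_*\le\rho\le\varepsilon^2/\sqrt k.\tag{7}$$

Let $\chi(s)=2s-s^{6/5}$, which is concave with $0.8\le\chi'\le2$ on $[0,1]$. After $t$ rounds, define

$$\Phi=\mathcal L_t(a+y)-I_t-B,\qquad B=\frac\rho\delta\Big[\frac{\delta^2t}4+\frac{\chi(s)}8+\kappa\ln\frac\rho{\rho_0}\Big],$$

with $B=0$ if $y=0$. Between stages, the adversary maintains

$$0<s\le2s_*,\qquad s/10\le v\le\min\{2\Lambda s^{4/5},20s_*\}.\tag{8}$$

Initially take $N,y\perp a$ with $\rho=\rho_0e^{-2}$, so that $s=v$. Choose the angle between $N$ and $y$ positive and so small that $s\le s_*$ and $\chi(s)\le8\kappa$. Then (4) and (8) hold, and

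$$\Phi\ge\Phi_0:=\frac{\kappa\rho_0}{e^2\delta}.$$

**The three operations.** Define the target tilt

$$v^*(s)=\begin{cases}\min\{\Lambda s^{4/5},8s_*\},&s\le s_*,\\ s_*/4,&s>s_*.\end{cases}$$

The following lemmas apply before the adversary stops. Each operation preserves (4).

**Lemma 3.** *If (8) holds and $\rho v\le\delta$, the adversary can play one round that preserves (8) and does not decrease $\Phi$.*

**Lemma 4.** *Suppose (8) holds and $\rho v>\delta$, and let $s_0$ be the current value of $s$. Keeping $y$ fixed, the adversary can reach $v\in[v^*(s_0),1.1v^*(s_0)]$, unless round $T$ is completed first. Throughout, $|s-s_0|\le s_0/100$, and $\Phi$ is at most $6\varepsilon\Lambda(\rho/\delta)s_0^{6/5}$ below its starting value.*

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following holds when $\kappa$ is small enough and $\Lambda/K^2$ is large enough. After a completed application of Lemma 4, the adversary can replace $y$ by some $y'\perp a$ with $\|y'\|\le2\rho$, increasing $\Phi$ by at least $c_0(\rho/\delta)s_0^{6/5}$. Afterwards, either $y'=0$ or (8) holds.*

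Take $\varepsilon\Lambda=\min\{10^{-4},c_0/12,\kappa/6\}$. In each stage, apply Lemma 3 if $\rho v\le\delta$. Otherwise apply Lemma 4 and then Lemma 5.

A completed stage of the second kind raises $\Phi$ by at least $\frac{c_0}2(\rho/\delta)s_0^{6/5}$. This is bounded away from zero, because $2\Lambda s_0^{4/5}>\delta/\rho$ and (7) holds. Since $\Phi$ is bounded above, the process stops. Allowing for an unfinished last stage, at that time

$$\Phi\ge\Phi_0-\kappa\rho/\delta.$$

**The final comparison.** For $\rho>0$, write $a+y=(1-2\rho)a+2\rho\,(a+y/(2\rho))$. This is a convex combination of two points of $\mathcal X$. Since $\mathcal L_t$ is affine, (3) gives

$$\mathcal L_t(a+y)-I_t\le R_{\rm s}+2\rho K\sqrt T,$$

which also holds for $\rho=0$. Using $2K\sqrt T\delta=24K^2$ and $\kappa\le K^2$, we obtain

$$R_{\rm s}\ge\Phi_0+\frac\rho\delta\Big[\frac{\delta^2t}4+\kappa\ln\frac\rho{\rho_0}-25K^2\Big],$$

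where the last term is zero if $\rho=0$. For $\rho>0$, this term is at least $-\Phi_0/2$ in each stopping case:

- If $t=T$, the bracket is at least $\kappa(4+\ln(\rho/\rho_0))$. So the term is at least $-\kappa\rho_0e^{-5}/\delta$.
- If $\rho>\rho_0e^J$, the bracket is nonnegative.
- If $\rho=\rho_0e^{-x}$ with $x>J\ge25$, the term is at least $-2xe^{-x}\kappa\rho_0/\delta$.

Therefore $R_{\rm s}\ge\Phi_0/2\ge e^{-CK^2}\sqrt{T/k}$. ∎

### Proof of Theorem 2

**The span condition.** Regard each gradient descent round in Step 3 as its own block. For a block starting at round $t_0$, let

$$S_t=\operatorname{span}\{x_{t_0},g_{t_0},\dots,g_t\}.$$

While the routine runs, $m_{t_0}=0$ and $\tilde g_t\in\operatorname{span}\{g_t,x_t\}$. By induction, $a+z_{t+1}$, $m_{t+1}$ and $x_{t+1}$ lie in $S_t$ for every round $t$ of the block. Also $x_{t+1}\in S_t$ for a gradient descent round.

If $x_t\in\operatorname{span}\{g_{t_0},\dots,g_{t-1}\}$, actually play $(1-\frac1{2T})x_t+\frac1{2T}x_{t_0}$, and keep using $x_t$ in all internal computations. Otherwise play $x_t$. In both cases the played point and $g_{t_0},\dots,g_t$ span $S_t$. Blocks have at most $k$ rounds, so Definition 1 holds.

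The perturbations change $\mathcal L_T(u)$ and $\sum_t\|x_t-u\|^2$ by $O(1)$. We therefore analyze the unperturbed points.

**One epoch.** Fix $u\in\mathcal X$ and put $\Delta_t=\|a+w_t-x_t\|\le8$. The definition of $\tilde g_t$ gives

$$\langle g_t,x_t-u\rangle\le6\langle\tilde g_t,w_t-(u-a)\rangle-2\Delta_t.$$

Also $\|w_t\|^2\le2\|x_t-a\|^2+16\Delta_t$. For small enough $\mu$, the terms in $\Delta_t$ therefore have a nonpositive sum when we apply Lemma 2.

Gradient descent adds at most $4\sqrt H$ to the linearized regret. In the three cases of Step 3, this is covered respectively by $4W$, by the negative exit term of Lemma 2, and by $4\mu\sum_t\|x_t-a\|^2$. So the linearized regret of an epoch with at most $H$ rounds is at most

$$C\min\Big\{K\sqrt H,\ \ W+K\sqrt H\|u-a\|+\mu\sum_t\|x_t-a\|^2\Big\}.\tag{9}$$

The first bound holds because the routine runs only if $W\le\sqrt H$, and its rounds satisfy $\mu\sum_t\|x_t-a\|^2\le\sqrt H+4\mu$.

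**Epoch lengths.** Every epoch that is reached has $2^n\le T$. A failed test in Step 4 implies $\ell<4\cdot2^n$. Playing that round multiplies $1+\sum_i\|x_i-\bar x\|^2$ by more than $1+\ell/2^n$. After $2^n$ failures, this quantity would exceed $5^{\ell/4}>9T$. But it is at most $1+8\cdot2^n\le9T$. Hence epoch $n$ has at most $H_n=2^{n+1}$ rounds.

Summing the first bound in (9) proves $R(T)\le CK\sqrt T$.

**Strongly convex losses.** Let $V_n=\sum_t\|x_t-u\|^2$ over epoch $n$, with $V_{-1}=0$. For a completed epoch, Jensen's inequality gives $2^n\|\bar x-u\|^2\le V_n$, and hence $\sum_t\|x_t-\bar x\|^2\le6V_n$. By Step 4, the anchor $a_n$ of each epoch satisfies

$$H_n\|a_n-u\|^2\le C\ell(1+V_{n-1}).$$

Insert this in the second bound of (9) and use the arithmetic-geometric mean inequality. With $\mu=c\lambda/\ell$ and $c$ small, epoch $n$ contributes at most

$$CW_n+\frac{CK^2\ell}\lambda+\frac\lambda4(1+V_{n-1}+V_n).$$

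Strong convexity subtracts $\frac\lambda2\sum_nV_n$ from the total. Finally,

$$W_n\le\frac{C\ell}\lambda\Big(e^{-K^2}\sqrt\ell\,\big(1+\sqrt{H_n/k}\big)+K^2\Big).$$

Summing over the $O(\ell)$ epochs completes the proof. ∎

### Proof of Theorem 3

Fix a unit vector $u\perp x_1$, start with $N=u$, and let $\delta=1/\sqrt{2T}$. In round $t$, choose a unit vector $n$ orthogonal to $N,u,x_t$ and the last $k-1$ gradients. Use the loss

$$f_t(x)=\tfrac14\big(1+\langle e_t,x-x_t\rangle\big)^2,\qquad e_t=\sqrt{1-\delta^2}\,n-\delta N.$$

It belongs to $\mathcal F$, and it is $\frac29$-exp-concave on $\mathcal X$ because $|1+\langle e_t,x-x_t\rangle|\le3$ there. With $h=\langle N,u\rangle$, the regret of this round against $u$ is $(2\delta h-\delta^2h^2)/4\ge\delta h/4$.

Now replace $N$ by $\sqrt{1-\delta^2}N+\delta n$. This preserves (4) and multiplies $h$ by $\sqrt{1-\delta^2}$. Thus $h\ge1/\sqrt2$ throughout, and $R(T)\ge\sqrt T/8$. ∎

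## Proof of Lemmas

### Proof of Lemma 1

Put $\beta=K/\sqrt H$, $\varrho=\eta_0/\beta$ and $\varrho_0=\varrho e^{-K^2}$. Define

$$A(y)=\sqrt{\varrho_0^2+\|y\|^2},\qquad M(z,y)=\sqrt{A(y)^2+\|z-y\|^2},$$

$$\gamma(x)=\frac\varrho\beta\ln\Big(1+\frac x\varrho\Big),\qquad p(x)=\frac{\gamma'(x)}x=\frac1\beta\Big(\frac1x-\frac1{\varrho+x}\Big).$$

On $[\varrho_0,\infty)$, define $\phi$ by $\phi(\varrho_0)=0$, $\phi'(\varrho_0)=3\varrho_0p(\varrho_0)$ and $\phi''=3p$. Since $p$ decreases, $\phi'(x)\ge3xp(x)$. Moreover,

$$\frac3{2\beta}\le\phi'\le\frac{3(K^2+2)}\beta\le9K\sqrt H.$$

On a ball $\|y\|\le Y$, with $Y$ fixed below, consider

$$F_t(y)=\sum_{i\le t}\langle\tilde g_i,z_i-y\rangle+\frac{\|z_{t+1}-y\|^2-\|y\|^2}{2\eta_0}+\gamma(M(z_{t+1},y))-\phi(A(y))-\beta tA(y).$$

The first two terms are affine in $y$, and the last is concave. The remaining two satisfy

$$\nabla^2\phi(A)\succeq3p(A)I,\qquad\nabla_y^2\gamma(M)\preceq2p(M)I\preceq2p(A)I.$$

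So $F_t$ is strictly concave, and its maximizer $y_t$ depends continuously on the choice of $\eta_t$. By the intermediate value theorem, some $\eta_t\in(0,\eta_0)$ satisfies

$$\eta_t=\big(1/\eta_0+p(M(z_t,y_t))\big)^{-1}.$$

Take the smallest solution. It obeys $\eta_t\le\beta M(z_t,y_t)\le\beta(2A(y_t)+\|z_t\|)$.

As a function of $\|z-y\|^2$, the term $\gamma(M)$ is concave with derivative $p(M)/2$. Therefore

$$\begin{aligned}F_t(y_t)-F_{t-1}(y_t)&\le\langle\tilde g_t,z_t-y_t\rangle+\frac{\|z_{t+1}-y_t\|^2-\|z_t-y_t\|^2}{2\eta_t}-\beta A(y_t)\\&\le\frac{\eta_t}2-\beta A(y_t)\le\frac\beta2\|z_t\|.\end{aligned}$$

Also $F_0\le\sqrt2A/\beta-3(A-\varrho_0)/(2\beta)\le3\varrho_0/(2\beta)$. Consequently,

$$\max F_t\le\frac{3\varrho_0}{2\beta}+\frac\beta2\sum_{i\le t}\|z_i\|.$$

Evaluating at $y=0$ proves (2), because $3\varrho_0/(2\beta)+\beta H\varrho_0\le3\eta_0He^{-K^2}\le\sigma\sqrt He^{-K^2}$.

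Next evaluate at the vector of length $Y$ in the direction of $\theta_t-z_{t+1}/\eta_0$. Using $\|z_i\|\le\eta_0H$, we get

$$Y\|\theta_t-z_{t+1}/\eta_0\|\le10K\sqrt H(Y+\varrho_0)+\frac{3\varrho_0}{2\beta}+(1+\beta)\eta_0H^2.$$

A sufficiently large $Y$, depending only on the parameters, gives (1). ∎

### Proof of Lemma 2

Up to the exit round, (1) gives $\|z_t\|\le7\sigma$. Since $0\le\Psi'\le1$, we have $\|m_t\|\le1$ and $\|w_t\|\le8$. Also $\|\theta_t\|\le7\Theta$, so it suffices to prove the inequality for $u=0$.

The correction $m_t$ is a nonnegative multiple of $\Pi_{E_t}[\theta_{t-1}]$. In an active round, (1) therefore gives

$$\|w_t\|\ge\frac{\langle z_t,\theta_{t-1}\rangle}{\|\theta_{t-1}\|}\ge\sigma,\qquad\|z_t\|\le7\|w_t\|,\qquad\|m_t\|\le8\|w_t\|.\tag{10}$$

In an inactive round, $w_t=z_t$. So the right side of (2) is at most $CW+\mu\sum_i\|w_i\|^2$. If $\sigma=1$, this finishes the proof, since (1) gives $\|z_{t+1}\|^2/(2\eta_0)\ge\Theta$ at exit.

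Now let $\sigma<1$. The function $1/(\Psi'+\sigma)$ is $\mu$-Lipschitz and at least $1/2$, and $\mu\le1/12$. Hence, for $|x|\le3$,

$$\Psi(r+x)\le\Psi(r)+\Psi'(r)x+2\mu(\Psi'(r)+\sigma)^2x^2.\tag{11}$$

Put $U_t=\Psi(r_{t+1})-\Psi(r_t)+\langle\tilde g_t,m_t\rangle$. If $D_t\le2\Theta$, then $D_{t+1}\le2\Theta+\sqrt k+1\le3\Theta$, so $U_t=0$. Otherwise the round is active, and we claim

$$U_t\le\frac1{\mu j_t}+19\mu(\|m_t\|+\sigma)^2.\tag{12}$$

If $j_t=1$, then $D_{t+1}\le D_t+2$. Thus $U_t\le3$, and (12) holds.

If $j_t\ge2$, set

$$\omega=\frac{\Pi_{E_t}[\theta_{t-1}-\zeta_t]}{D_t},\qquad x=-\langle\tilde g_t,\omega\rangle+\frac{2\|\omega\|}{\sqrt{j_t}}.$$

We show that $\Psi(r_{t+1})\le\Psi(r_t+x)$. If round $t+1$ is inactive, the left side is zero. Otherwise that round lies in the same block. Write $-\tilde g_t=g'+g''$ with $g'\in E_t$ and $g''\perp E_t$. The vector

$$\zeta'=\sqrt{1-2/j_t}\;\zeta_t+g''$$

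belongs to $E_{t+1}$ and satisfies $\|\zeta'\|^2\le j_t-1$. Moreover, $\theta_t-\zeta'=\theta_{t-1}-\zeta_t+\xi$, where $\xi\in E_t$ and $\|\xi-g'\|\le2/\sqrt{j_t}$. It follows that

$$D_{t+1}\le D_t+\langle\omega,\xi\rangle+\frac{\|\xi\|^2}{2D_t}\le D_t+x+\frac3\Theta.$$

Thus $r_{t+1}\le r_t+x$, as required. Now (11), together with $|x|\le3\|\omega\|$ and $2\|m_t\|/\sqrt{j_t}\le\mu\|m_t\|^2+1/(\mu j_t)$, proves (12).

Over any initial part of a block, the average of $1/j_t$ is at most $\ln(ek)/k=\mu^2\sigma^2$. Every round of a block, except possibly the first, is active. So the terms $1/(\mu j_t)$ in (12) total at most $2\mu\sigma^2$ times the number of active rounds. Summing and using (10),

$$\sum_{i\le t}\langle\tilde g_i,m_i\rangle+\Psi(r_{t+1})\le C\mu\sum_{i\le t}\|w_i\|^2.$$

At exit, $r_{t+1}\ge3\Theta-\sqrt k-3(H+1)/\Theta\ge2\Theta$. Since $1/(\mu\sigma)\le\Theta$, we have $\Psi'=1$ on $[\Theta,\infty)$, and so $\Psi(r_{t+1})\ge\Theta$. Adding (2) completes the proof. ∎

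### Proof of Lemma 3

Since $d\ge k+4$, there is a unit vector $n$ orthogonal to $N,a,y,x_t$ and the last $k-1$ gradients. Choose

$$g_t=\tfrac12(x_t-P)+\sqrt{1-\delta^2}\,n-\delta N,\qquad N'=\sqrt{1-\delta^2}\,N+\delta n.$$

Then $\|g_t\|\le\sqrt2$. The vector $N'$ satisfies (4) and is orthogonal to $g_t$, and it becomes the new normal. Furthermore,

$$\langle g_t,x_t-a-y\rangle=\tfrac12\|x_t-P\|^2+\delta h.$$

By (6), $\mathcal L_t(a+y)-I_t$ increases by at least $\delta\rho(1-s-\frac38)\ge\delta\rho/2$.

Both $1-s$ and $1-v$ are multiplied by $\sqrt{1-\delta^2}$. So $s$ and $v$ increase by at most $\delta^2$, and $B$ increases by at most $\delta\rho/2$. Hence $\Phi$ does not decrease.

The increments of $s$ and $v$ are within a factor of two of each other, which preserves $s/10\le v\le2\Lambda s^{4/5}$. By (7), the new value of $v$ is at most $2\delta/\rho\le s_*/5$. The remaining parts of (8) follow. ∎

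### Proof of Lemma 4

Set $\tau=\varepsilon s_0^{2/5}$ and $\bar v=2\Lambda s_0^{4/5}$. The adversary alternates waiting periods and tilts, moving $v$ monotonically toward the target interval. The estimates below verify inductively that

$$|s-s_0|\le\frac{s_0}{100},\qquad\max\Big\{\frac s{20},\frac\delta{80\rho}\Big\}\le v\le\min\{\bar v,20s_*\}.\tag{13}$$

Given the bound on $s$, the bounds on $v$ hold initially and on the whole target interval, by (8). They therefore hold in between.

**Waiting.** Keep $N$ fixed, put $q=\rho^2v$, and play

$$g_t=b_t+n_t,\qquad b_t=\frac{x_t-P}{\max\{\tau^2,\|x_t-P\|\}}.$$

Here $n_t$ is a unit vector orthogonal to $N,a,y,x_t$ and to the previous $k-1$ vectors $n_i$ of this period. Thus $g_t\perp N$ and $\|g_t\|\le\sqrt2$.

We have $\langle g_t,x_t-a-y\rangle=\|b_t\|\|x_t-P\|$ and $\tau^2\|b_t\|\le\|x_t-P\|\le2\|b_t\|$. By (6) and (13), each round changes $\Phi$ by at least

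$$\tfrac12\tau^2\|b_t\|^2-21q.\tag{14}$$

End the period just before the first round $t$ such that at least $k$ of its rounds have been played and

$$\sum_{i=t-k}^{t-1}\|b_i\|^2\le\frac1{100},\qquad\|x_t-P\|\le10\tau\sqrt q.\tag{15}$$

Divide the played rounds of the period into groups of $2k$. Suppose a complete group has $\sum_i\|b_i\|^2\le84kq/\tau^2$. By (7), this bound is at most $168\Lambda\varepsilon^2<1/100$. Some round $t$ in the second half of the group has $\|b_t\|^2\le84q/\tau^2<1$. For that round, $\|x_t-P\|=\tau^2\|b_t\|$, so (15) holds and the period would already have ended.

Hence every complete group has $\sum_i\|b_i\|^2>84kq/\tau^2$, and by (14) it does not decrease $\Phi$. So the net loss during a waiting period never exceeds $42kq$.

**Tilting.** At the end of the period, let

$$f=\frac{y/\rho-(1-v)N}{\sqrt{v(2-v)}},\qquad S=\operatorname{span}\{x_t,g_{t-k},\dots,g_{t-1}\}.$$

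The vector $f$ is a unit vector, and both $f$ and $S$ are orthogonal to $N$. We show that $f$ is nearly orthogonal to $S$. Every element of $S$ has the form

$$w=\Big(2\gamma_0a+\sum_i\gamma_in_i\Big)+\Big(2\gamma_0(x_t-a)+\sum_i\gamma_ib_i\Big).$$

The first bracket has norm $\|\gamma\|$, because $2a$ and the $n_i$ are orthonormal. By (6) and (15), $\|x_t-a\|\le\rho\le0.01$, so the second bracket has norm at most $0.11\|\gamma\|$. Also $f\perp n_i$, and (5) and (13) give $|\langle f,2a\rangle|\le6\rho\le0.06$. Thus

$$|\langle f,w\rangle|\le0.17\|\gamma\|\le0.2\|w\|.$$

Let $e$ be the normalization of $f-\Pi_S[f]$. Then $e\perp S$, $e\perp N$ and $\langle e,f\rangle\ge0.9$. Replace $N$ by

$$N'=\sqrt{1-\tau^2v}\;N\pm\tau\sqrt v\;e,$$

which preserves (4). The new tilt is

$$v'=v+(1-v)\big(1-\sqrt{1-\tau^2v}\big)\mp\tau v\sqrt{2-v}\,\langle e,f\rangle.$$

So the choice of sign moves $v$ in the desired direction by an amount in $[\tau v,2\tau v]$. Such a step cannot skip the target interval.

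Since $\langle e,a+y\rangle=\langle e,P-x_t\rangle$, (15) also gives

$$|s'-s|\le11\tau^2v\le11\tau|v'-v|.$$

**Total cost.** Since $v$ moves monotonically within $(0,\bar v]$, the total change in $s$ is at most

$$11\tau\bar v=22\varepsilon\Lambda s_0^{6/5}\le s_0/100.$$

This closes the induction for (13). The change in $s$ lowers $\Phi$ by at most $5.5\,\varepsilon\Lambda(\rho/\delta)s_0^{6/5}$.

The values of $v$ over all waiting periods, including an unfinished one, sum to at most $2\bar v/\tau$. Using $\delta<\rho\bar v$ and (7), these periods cost at most

$$\frac{84k\rho^2\bar v}\tau\le\frac\rho\delta\cdot\frac{84k\rho^2\bar v^2}\tau\le336\,\varepsilon^3\Lambda^2\,\frac\rho\delta s_0^{6/5}\le0.5\,\varepsilon\Lambda\,\frac\rho\delta s_0^{6/5}.$$

Adding the two costs proves the lemma. ∎

### Proof of Lemma 5

We keep $N$ fixed and exhibit two candidates for $y'$ whose average is $y$. Since $\mathcal L_t$ is affine, it suffices to show that their average value of $B$ is below the current value by $c(\rho/\delta)s^{6/5}$. The adversary then takes the candidate with the larger $\Phi$.

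We use one consequence of $-\chi''(s)=\frac6{25}s^{-4/5}$. If a random variable $Z\in[s/2,2s]$ has mean $s$ and satisfies $|Z-s|\ge s/5$, then

$$\mathbb E\chi(Z)\le\chi(s)-s^{6/5}/400.\tag{16}$$

**Case 1: $s_0\le s_*$ and $\Lambda s_0^{4/5}<8s_*$.** Let $N_0$ be the component of $N$ orthogonal to $a$ and $y$. By (5),

$$\|N_0\|^2=v(2-v)-4\rho^2(v-s)^2\ge v.$$

Take $y_\pm=y\pm\xi\rho N_0/\|N_0\|$ with $\xi=s/(4\|N_0\|)$. Then $\xi^2\le s^{6/5}/\Lambda$, and

$$\rho_\pm=\rho\sqrt{1+\xi^2},\qquad1-s_\pm=\frac{1-s\pm s/4}{\sqrt{1+\xi^2}},\qquad1-v_\pm=\frac{1-v\pm s/4}{\sqrt{1+\xi^2}}.$$

The bracket in the definition of $B$ has absolute value at most $CK^2$. By (16), the average change in $B$ is at most

$$\frac\rho\delta\Big(-\frac{s^{6/5}}{3200}+CK^2\xi^2\Big).$$

This suffices when $\Lambda/K^2$ is large. Also $s_\pm\in[0.74s_0,1.3s_0]$ and $|v_\pm-v|\le v/100$, which gives (8).

**Case 2: $s_0\le s_*$ and $\Lambda s_0^{4/5}\ge8s_*$.** Now $v\in[8s_*,8.8s_*]$. Take $y_\pm=(1\pm\xi)y$ with $\xi=s/(4v)\le1/30$. The tilt is unchanged, and

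$$s_\pm=\frac{s\pm s/4}{1\pm\xi}.$$

With weights $(1\pm\xi)/2$, these values satisfy the hypotheses of (16). Moreover, $\frac12\sum_\pm(1\pm\xi)\ln(1\pm\xi)\le\xi^2\le s^{6/5}/s_*^2$. So the average change in $B$ is at most

$$\frac\rho\delta\,s^{6/5}\Big(-\frac1{3200}+\frac\kappa{s_*^2}\Big).$$

This suffices for small $\kappa$. Again $s_\pm\in[0.74s_0,1.3s_0]$, and (8) holds.

**Case 3: $s_0>s_*$.** Now $v\in[0.25s_*,0.275s_*]$. Take the candidates $0$ and $2y$. For $2y$, the tilt is unchanged and $s'=(s+v)/2\in[s/2,0.64s]$, so (8) holds. The average change in $B$ is

$$\frac\rho\delta\Big(\frac{\chi(s')-\chi(s)}8+\kappa\ln2\Big)\le\frac\rho\delta\big(-0.036s+\kappa\big).$$

Since $s\ge0.99s_*$, this also suffices for small $\kappa$. ∎
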